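# Lipschitz transformations of the kernel estimator when density may not exist

Claude

*Autonomous unpublished manuscript*

Running head: Transformed kernel estimators without a density

**Abstract**

For a random sample from any distribution, the centered kernel density estimator has a Gaussian limit as a generalized function. That result covers only linear functionals. This paper treats nonlinear ones, for bounded kernels with bounded support. First, every integral of a Lipschitz function of the root-$n$ error, standardized by its exact mean and variance, satisfies a finite-sample Berry–Esseen bound. When the variance is bounded away from zero, the bound has order $n^{-1/2}+E\sqrt{p_h(X)}$, where $p_h$ is a small-ball probability. Whenever this quantity is below a constant that depends only on the kernel, it is the exact order of the worst error in the class, whatever the distribution and the bandwidth. Second, the limit process is derived for piecewise smooth Lipschitz transformations with limiting slopes, when the bandwidths vanish and $n\prod h_i\to\infty$. It consists of a Brownian bridge term, an independent white noise, and a term at the mass points that is in general not Gaussian. A singular continuous component can make it necessary to pass to a subsequence, and the exact condition for convergence is given.

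## 1 Introduction

Kernel estimators are often applied to data whose distribution has mass points, lies on a set of lower dimension, or is fractal. Zinde-Walsh (2008) proposed to cover all these cases by treating the estimator $\hat f$ as a generalized random function, described by its pairings $(\hat f,\psi)=\int\hat f\psi$ with test functions. Theorem 3 of that paper stated a Gaussian limit at the rate $(n\prod h_i)^{1/2}$, with the white noise covariance $E(\psi_1\psi_2)\int K^2$. The variance calculation was later corrected (Zinde-Walsh, 2013, 2017): the rate is $n^{1/2}$ and the covariance is $\operatorname{cov}(\psi_1(X),\psi_2(X))$. The corrected limit is that of the empirical measure, and it does not involve the kernel.

Many statistics depend nonlinearly on the estimator. Examples are integrated absolute errors, one-sided discrepancies and truncated errors. Convergence of generalized functions does not determine their behavior.

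**Example 1.** *Suppose that a fraction $p\in(0,1)$ of households report earnings exactly at a benefit threshold, and that the other earnings have a density. Consider $\sqrt n\int|\hat f-E\hat f|$. The window around the threshold contributes approximately $\sqrt n\,|\hat p-p|\int|K|$, where $\hat p$ is the sample fraction at the threshold. This contribution is asymptotically half-normal, although every pairing of the error with a test function is asymptotically normal.*

This paper strengthens the corrected theorem in two ways. Sampling is i.i.d. and the kernel is bounded with bounded support.

Theorem 1 bounds the error of the normal approximation for all integrals of Lipschitz functions of the estimation error. It holds for every distribution, sample size and bandwidth. Once the bound is small, there is a matching lower bound for the worst functional in the class. The lower bound holds for each distribution separately, so the theorem identifies the feature of the distribution that governs the approximation.

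Theorem 2 returns to the normalization $(n\prod h_i)^{1/2}$ and gives the limit process of the transformed error. It covers piecewise smooth Lipschitz transformations with limiting slopes, and vanishing bandwidths with $n\prod h_i\to\infty$. The identity transformation gives the corrected theorem for the centered estimator. For other transformations the absolutely continuous, singular continuous and discrete components each contribute in a different way, and the singular continuous contribution may converge only along subsequences.

Earlier extensions of the linear theory include uniform central limit theorems over classes of test functions (Giné and Nickl, 2008). For possibly singular distributions, Kim, Shin, Rinaldo and Wasserman (2019) give uniform convergence rates. Kankanala and Zinde-Walsh (2024) prove normality of kernel-weighted quadratic statistics under conditions on small-ball probabilities.

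The closest nonlinear results concern the $L_1$ error when a density exists (Csörgő and Horváth, 1988; Beirlant and Mason, 1995). Giné, Mason and Zaitsev (2003) cover every univariate density when $nh^2\to\infty$. In that setting Zaitsev (2014) bounds the Prokhorov distance to the normal limit. His bounds involve the regularity of the density and terms such as $(nh^2)^{-1/2}$. They use the limiting variance, whereas Theorem 1 uses the exact one. Quine and Robinson (1984) give normal approximations for sums of functions of cell counts, which correspond to histograms.

The proof of the upper bound uses Stein's method, a covariance identity of Chatterjee (2008), and an induction in the manner of Bolthausen (1984). Lachièze-Rey and Peccati (2017) developed Chatterjee's method for the Kolmogorov distance. Chatterjee's bound under local dependence (his Theorem 2.5) grows linearly with the number of observations in a window. For a bounded univariate density it gives a term of order $\sqrt n\,h$, which diverges at the usual bandwidths. Lemma 3 below has the square root of that number, which gives $\sqrt h$.

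Section 2 defines the functionals and states the normal approximation. Section 3 gives the limit process and examples. Section 4 applies the upper bound to the Nadaraya–Watson estimator, and Section 5 concludes. Appendix A contains the proofs, and Appendix B lists the standard results that they use.

## 2 Nonlinear functionals of the kernel estimator

### 2.1 The estimator and the small-ball functional

Let $X_1,\dots,X_n$ be independent with distribution $F$ on $\mathbb R^k$. The symbol $F$ also denotes the corresponding measure.

**Assumption A (kernel).** *$K$ is a bounded Borel function that vanishes outside $[-1,1]^k$, and $\int K=1$.*

The kernel may be asymmetric and may change sign. Write $\kappa=\int|K|$. For bandwidths $h=(h_1,\dots,h_k)$ put $H=\prod h_i$ and $\bar h=\max h_i$. Products and ratios of vectors are taken coordinatewise. Define

$$K_y(x)=\frac1H K\Big(\frac{y-x}{h}\Big),\qquad \hat f=\frac1n\sum_{i=1}^nK_{X_i},\qquad \bar f=E\hat f,\qquad Z_n=\sqrt n\,(\hat f-\bar f).$$

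The function $\bar f$ exists whether or not $F$ has a density.

Let $B(y,h)$ be the closed box with center $y$ and half-sides $h_i$. Put

$$p_h(y)=F(B(y,2h)),\qquad \beta(h)=\int\sqrt{p_h(y)}\,dF(y),\qquad \epsilon_n=\beta(h)+n^{-1/2}.$$

Denote the mass points of $F$ by $a_j$ and their masses by $p_j$. By dominated convergence, $\beta(h)\to\sum p_j^{3/2}$ as $\bar h\to0$. Thus, when $n\to\infty$ and $\bar h\to0$, we have $\epsilon_n\to0$ exactly when $F$ has no mass points.

### 2.2 The order of the normal approximation

Let $\mathcal L$ be the class of Borel functions $\Phi$ on $\mathbb R^k\times\mathbb R$ with $\Phi(x,0)=0$ and $|\Phi(x,u)-\Phi(x,u')|\le|u-u'|$. Define

$$T_n(\Phi)=\int\Phi(x,Z_n(x))\,dx.$$

The choice $\Phi=\psi(x)u$ with $|\psi|\le1$ gives the pairing $(Z_n,\psi)$. Since $\Phi$ may depend on $n$, the class also contains $\sqrt n\int|\hat f-f_0|$, up to an additive constant, for any integrable $f_0$.

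Let $N$ be standard normal. For a random variable $T$ with standard deviation $\sigma(T)>0$, write

$$\delta(T)=\sup_t\big|\Pr(T-ET\le t\sigma(T))-\Pr(N\le t)\big|.$$

**Theorem 1.** *Let Assumption A hold, and let $F$, $n$ and $h$ be arbitrary.*

*(a) There is an absolute constant $C_0$ such that, for every $\Phi\in\mathcal L$ with $\sigma(T_n(\Phi))>0$,*

$$\delta(T_n(\Phi))\le \frac{C_0\,\kappa^3\,\epsilon_n}{\sigma(T_n(\Phi))^3}.$$

*(b) There is $c_K>0$, depending only on the kernel, with the following property. If $\epsilon_n\le c_K$, then some $\Phi\in\mathcal L$ satisfies*

$$\sigma(T_n(\Phi))\ge 1/6\qquad\text{and}\qquad\delta(T_n(\Phi))\ge c_K\,\epsilon_n.$$

Proof. See Appendix A.

When $\epsilon_n\le c_K$, the largest error among functionals with standard deviation at least $1/6$ therefore lies between two constant multiples of $\epsilon_n$. The constants do not depend on $F$, $n$ or $h$. The function in (b) does depend on them, and a particular functional may have a smaller error.

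**Example 2.** *The order of $\beta(h)$ as $\bar h\to0$ reflects both the dimension and the concentration of $F$.*

- *If $F$ has a density $f\in L_{3/2}$, then $p_h/(4^kH)\to f$ in $L_{3/2}$, so $\beta(h)\sim2^kH^{1/2}\int f^{3/2}$. Smoothness of $f$ plays no role.*
- *For the density proportional to $x^{-a}$ on $(0,1)$, $\beta(h)$ has order $\sum_{j\le1/h}(h^{1-a}j^{-a})^{3/2}$. This is $h^{1/2}\log(1/h)$ for $a=2/3$, and $h^{3(1-a)/2}$ for $2/3<a<1$.*
- *For the Cantor distribution, $\beta(h)$ has order $h^{d/2}$ with $d=\log2/\log3$.*

## 3 Limit process for the transformed kernel estimator

**Assumption B (transformation).** *The function $\phi$ is Lipschitz with constant one, $\phi(0)=0$, and $\phi$ is continuously differentiable outside a finite set. Moreover $\phi'(u)\to\alpha_1\pm\alpha_2$ as $u\to\pm\infty$.*

Define

$$Y_n=(nH)^{1/2}(\hat f-\bar f),\qquad S_n=H^{-1/2}\big(\phi(Y_n)-E\phi(Y_n)\big).$$

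Convergence of generalized random processes means joint convergence in distribution of finitely many pairings. Test functions may be any bounded, uniformly continuous functions. These include the usual test functions and the constants.

Write the Lebesgue decomposition as $F=F_{ac}+F_{sc}+F_d$, and let $f_{ac}$ be the density of $F_{ac}$. Put $s(y)=\infty$ on a Lebesgue-null set that carries $F_{sc}+F_d$, and $s(y)=\|K\|_2f_{ac}(y)^{1/2}$ elsewhere. When $s=\infty$, interpret $\phi'(su)$ as $\alpha_1+\alpha_2\operatorname{sign}u$. For standard jointly normal variables $(N,N_r)$ with correlation $r$, define

$$b(y)=E\phi'(s(y)N),\qquad \Gamma(s,r)=\int_0^1\operatorname{cov}\big(\phi'(sN),\phi'(sN_{tr})\big)\,dt.$$

Then $\Gamma(\infty,r)=\alpha_2^2\gamma(r)$, where $\gamma(r)=\frac2\pi\int_0^1\arcsin(tr)\,dt$.

The local correlations are described by

$$\rho(w)=\frac{\int K(t)K(t+w)\,dt}{\|K\|_2^2},\qquad c_h(x,x')=\int K_z(x)K_z(x')\,dF(z),$$

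$$\rho_h(x,x')=\frac{c_h(x,x')}{\sqrt{c_h(x,x)c_h(x',x')}},$$

with $0/0=0$. The singular continuous component enters through

$$\vartheta_h(y)=\iint K(w)K(w')\,\gamma\big(\rho_h(y-hw,y-hw')\big)\,dw\,dw'.$$

Let $G$ be the centered Gaussian process with $EG(g_1)G(g_2)=\operatorname{cov}(g_1(X_1),g_2(X_1))$, and put $G_j=G(1_{\{a_j\}})$.

**Theorem 2.** *Let $F$ be any distribution. Suppose that Assumptions A and B hold, $\bar h\to0$ and $nH\to\infty$.*

*(a) Suppose that $\alpha_2=0$, or that $\vartheta_h$ converges weakly in $L_2(F_{sc})$ to some $\vartheta$; the latter is automatic if $F_{sc}=0$. Then $Z_n$ and $S_n$ converge jointly to $G$ and $S$, where*

$$(S,\psi)=G(b\psi)+W(\psi)+\alpha_2\kappa\sum_j\psi(a_j)\big(|G_j|-E|G_j|\big).\tag{1}$$

*The series converges in mean square. The process $W$ is centered Gaussian and independent of $G$, with covariance functional $\int\psi_1\psi_2\,v\,dF$, where*

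$$v(y)=\begin{cases}\|K\|_2^2\displaystyle\int\rho(w)\,\Gamma(s(y),\rho(w))\,dw,&F_{ac}\text{-a.e.},\\ \alpha_2^2\,\vartheta(y)\quad(\text{zero if }\alpha_2=0),&F_{sc}\text{-a.e.},\\ 0,&F_d\text{-a.e.}\end{cases}$$

*(b) Every subsequence has a further subsequence along which $\vartheta_h$ converges weakly in $L_2(F_{sc})$. Every such limit satisfies*

$$\frac1{4^k\pi\|K\|_2^2}\le\vartheta\le\Big(1-\frac2\pi\Big)\kappa^2\qquad F_{sc}\text{-a.e.}$$

*If $\alpha_2\ne0$, weak convergence of $\vartheta_h$ is necessary for the convergence of $S_n$.*

*(c) The process (1) is Gaussian if and only if $\alpha_2=0$ or $F$ has no mass point with mass in $(0,1)$.*

Proof. See Appendix A.

For $\phi(u)=u$ we have $b=1$, $v=0$ and $\alpha_2=0$, so that $S=G$. This is the corrected theorem of Zinde-Walsh for the centered estimator. In general the absolutely continuous component depends on the whole of $\phi$, while the other two components depend only on its slopes at infinity.

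Standardizing by the exact variance removes the need for subsequences.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $F$ has no mass points, $\alpha_2\neq0$ and $\int\psi^2dF>0$. Then $\delta((S_n,\psi))=O(\epsilon_n)$. In particular this rate holds for $\int|\hat f-E\hat f|$.*

Proof. See Appendix A.

**Example 3. Absolute error.** *Let $F$ have a density and let $\phi(u)=|u|$. Then $S=W$, with covariance functional*

$$E(\psi_1\psi_2)\int K^2\cdot\int\rho(w)\gamma(\rho(w))\,dw.$$

*Thus the white noise covariance stated in Zinde-Walsh (2008) appears for the absolute error, up to a factor that depends only on the kernel. For $k=1$ and $\psi_1=\psi_2=1$ this is the variance in Giné, Mason and Zaitsev (2003).*

**Example 4. Truncated error.** *Let $\phi(u)=\max(-1,\min(u,1))$. Then $\alpha_1=\alpha_2=0$, so $S_n$ has a Gaussian limit for every $F$. Both $b$ and $v$ vanish on the discrete and singular continuous components.*

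**Example 5. Subsequences cannot be avoided.** *Let $K=\frac12 1_{[-1,1]}$, and let $X=\sum_{j\ge1}e_j4^{-j^2}$ with independent fair binary digits $e_j$.*

*For $h=4^{-j^2-j}$ and large $j$, the mass within $2h$ of a point of the support is a single cluster of diameter $o(h)$. Hence $\rho_h(y-hw,y-hw')\to1$ for almost all $(w,w')\in[-1,1]^2$, and $\vartheta=\gamma(1)$.*

*For $h=4^{-j^2}$ there are two such clusters, of equal mass and at distance $h$. The correlation tends to $1$ if $ww'>0$ and to $2^{-1/2}$ if $ww'<0$. Hence $\vartheta=\frac12(\gamma(1)+\gamma(2^{-1/2}))<\gamma(1)$.*

*If the bandwidths take both forms infinitely often and $\alpha_2\ne0$, then $S_n$ has no limit.*

## 4 Normal approximation for the Nadaraya–Watson estimator

Let $(X_i,U_i)$ be i.i.d. with $|U_i|\le M$, and let $m$ be a Borel version of $E(U_i\mid X_i=x)$ with $|m|\le M$. As in Zinde-Walsh (2008), weight the error of the Nadaraya–Watson estimator $\hat m$ by $\hat f$:

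$$\sqrt n\,\hat f(x)\big(\hat m(x)-m(x)\big)=n^{-1/2}\sum_i\big(U_i-m(x)\big)K_{X_i}(x).$$

The right side serves as the definition where $\hat f(x)=0$.

**Corollary 2.** *Under Assumption A, let $T=\int\Phi\big(x,\sqrt n\,\hat f(x)(\hat m(x)-m(x))\big)dx$ with $\Phi\in\mathcal L$ and $\sigma(T)>0$. Then $\delta(T)\le C_0(2M\kappa)^3\epsilon_n/\sigma(T)^3$.*

Proof. See Appendix A.

Neither smoothness of $m$ nor any condition on the marginal distribution is needed.

## 5 Conclusions

For i.i.d. data and bounded kernels with bounded support, the generalized function approach extends to Lipschitz transformations of the estimator. Once $\beta(h)+n^{-1/2}$ is small, it gives the exact order of the worst normal approximation error among functionals with standard deviation at least $1/6$. Under Assumption B and the usual bandwidth conditions, the limit process distinguishes the three components of the distribution. The statistics are centered at their exact means. Estimation of these means, and of the variances, is not treated here.

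## 6 Appendix A

The labels (B1)–(B5) refer to Appendix B.

### Local statistics

Let $X_1,\dots,X_n$ be i.i.d. with law $F$ on a Borel subset of a Euclidean space, and put $\mathbf X=(X_1,\dots,X_{n-1})$. For a set $B$, let $\mathbf X^B$ be obtained by replacing every entry outside $B$ by a symbol $*$.

Call a bounded symmetric statistic $T$ *local*, with neighborhoods $B_y$, if

$$T(\mathbf x,y)=T_0(\mathbf x)+D_y(\mathbf x),\qquad |D_y|\le1,$$

where $D_y(\mathbf x)$ is a function of $\mathbf x^{B_y}$. All objects are jointly Borel. Changing one observation changes $T$ by at most $2$. If some observations are fixed, $T$ remains local in the others.

For any statistic $V$ write $V_y=V(\mathbf X,y)$. Let $\mathbf X^{(t)}$ be obtained by keeping each entry of $\mathbf X$ with probability $t$ and otherwise resampling it, independently. Define

$$RU=\int_0^1E[U(\mathbf X^{(t)})\mid\mathbf X]\,dt.$$

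The operator $R$ divides a Hoeffding component of order $j$ by $j+1$, so it is a positive semidefinite contraction. It preserves uniform bounds, and it maps functions of $\mathbf X^B$ to functions of $\mathbf X^B$.

**Lemma 1.** *If $T$ is local and $V$ is bounded and symmetric, then*

$$\operatorname{cov}(T,V)=n\iint E[(V_y-V_z)RD_y]\,dF(y)\,dF(z).\tag{2}$$

*Let $\mathbf T=(T^1,T^2)$ consist of centered local statistics with the same neighborhoods. Let $Q\in C^1(\mathbb R^2)$ and $\omega_j(w)=\sup_{|e|_\infty\le2}|\partial_jQ(w+e)-\partial_jQ(w)|$. Then*

$$\begin{aligned}&\Big|E[T^1Q(\mathbf T)]-\sum_j\operatorname{cov}(T^1,T^j)E\partial_jQ(\mathbf T)\Big|\\&\quad\le\sum_j\Big\{4nE\omega_j(\mathbf T)+2n\iint\sigma\big(E[\partial_jQ(\mathbf T_z)\mid\mathbf X^{B_y\cup B_z}]\big)\,dF(y)\,dF(z)\Big\}.\end{aligned}\tag{3}$$

Identity (2) is a form of Lemma 2.3 of Chatterjee (2008).

*Proof.* Let $E_n$ integrate out $X_n$. By (B1) and symmetry,

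$$\operatorname{cov}(T,V)=\sum_i\sum_{I\ni i}\frac{E[T_{(I)}V_{(I)}]}{|I|}=nE[(V-E_nV)\,R(T-E_nT)].$$

The function $R(T-E_nT)$ differs from $RD_{X_n}$ by a function of $\mathbf X$, which is orthogonal to $V-E_nV$. This proves (2).

Now take $V=Q(\mathbf T)$. By the mean value theorem,

$$V_y-V_z=\sum_j(D^j_y-D^j_z)\big(\partial_jQ(\mathbf T_z)+r_j\big),\qquad |r_j|\le\omega_j(\mathbf T_z).$$

Put $P^j_{yz}=(D_y^j-D_z^j)RD^1_y$. This is a function of $\mathbf X^{B_y\cup B_z}$ bounded by $2$. By (2), $n\iint EP^j_{yz}\,dF\,dF=\operatorname{cov}(T^1,T^j)$.

The remainder $r_j$ contributes at most $2nE\omega_j(\mathbf T)$ to (2). The covariance of $P^j_{yz}$ with $\partial_jQ(\mathbf T_z)$ gives the last term of (3). Finally, $|E\partial_jQ(\mathbf T_z)-E\partial_jQ(\mathbf T)|\le E\omega_j(\mathbf T_z)$, which contributes at most another $2nE\omega_j(\mathbf T)$. ∎

We record (2) with $V=T$ in a different scaling. Let $T=T_0+n^{-1/2}D_{X_n}$ be symmetric with $D$ bounded, and put $d(y)=ED_y$ and $\bar D=\int D_y\,dF(y)$. Then

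$$\operatorname{var}T=\operatorname{var}d(X_1)+\int\operatorname{cov}(D_y,RD_y)\,dF-\operatorname{cov}(\bar D,R\bar D)\le\int ED_y^2\,dF.\tag{4}$$

In particular, a local statistic has variance at most $n$.

**Lemma 2.** *Let $p=F(B)\le1/2$ and $\xi=\mathbf X^B$. Let $\xi^i$ be $\xi$ with its $i$th entry replaced by $*$. If*

$$|\varphi(\xi)-\varphi(\xi^i)|\le\varpi(\xi^i)\quad\text{for all }i,\tag{5}$$

*then $\operatorname{var}\varphi(\xi)\le2np\,E\varpi(\xi)^2$. If changing any one entry of $\mathbf x$ changes $U(\mathbf x)$ by at most $\Omega(\mathbf x)$, then (5) holds for $\varphi(\xi)=E[U\mid\xi]$ and $\varpi(\xi)=E[\Omega\mid\xi]$.*

*Proof.* The left side of (5) vanishes unless $X_i\in B$, and this event is independent of $\xi^i$. By (B1), $\operatorname{var}\varphi\le p\sum_iE\varpi(\xi^i)^2$. Also $(1-p)E\varpi(\xi^i)^2\le E\varpi(\xi)^2$. This proves the first claim.

Given $\xi$, the starred observations are i.i.d. with law $F(\cdot\mid B^c)$; we always use this version of the conditional law. A sample with the conditional law given $\xi^i$ becomes one with the conditional law given $\xi$ after a change of its $i$th entry. This coupling proves the second claim. ∎

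**Lemma 3.** *There is an absolute constant $C_0$ such that every local statistic with $\sigma=\sigma(T)>0$ satisfies*

$$\delta(T)\le C_0\Lambda/\sigma^3,\qquad \Lambda=n\int\Big(1+\sqrt{nF(B_y)}\Big)dF(y).$$

*Proof.* We use induction on $n$, for all laws and all local statistics at once. Constants $C$ are absolute and do not depend on $C_0$.

Center $T$, and write $\delta=\delta(T)$ and $\varepsilon=\Lambda/\sigma^3$. Since $\sigma^2\le n$, we have $\varepsilon\ge1/\sigma$. If $C_0\ge20$, the claim is therefore trivial for $\sigma<20$, which covers $n=1$. Assume $\sigma\ge20$.

Fix $t$ and $\lambda\ge4/\sigma$. Let $r$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+\lambda,\infty)$, and be linear in between. By (B2) there is $\zeta$ with $|\zeta|,|\zeta'|\le1$ and

$$\zeta'(w)=w\zeta(w)+r(w)-Er(N).$$

When $w$ moves by at most $2$, the functions $(w/\sigma)\zeta(w/\sigma)$ and $r(w/\sigma)$ change by at most

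$$\omega_a(w)=\frac2\sigma\Big(2+\frac{|w|}\sigma\Big)\qquad\text{and}\qquad\omega_b(w)=\frac{2}{\sigma\lambda}1_J(w),$$

respectively. Here $J=[\sigma t-2,\sigma(t+\lambda)+2]$ has length at most $2\sigma\lambda$, so $\Pr(T\in J)\le\lambda+2\delta$. Apply (3) to the function of one variable $Q(w)=\sigma\zeta(w/\sigma)$:

$$|Er(T/\sigma)-Er(N)|\le C\varepsilon\Big(1+\frac\delta\lambda\Big)+\frac{2n}{\sigma^2}\iint\sigma\big(E[\zeta'(T_z/\sigma)\mid\xi]\big)\,dF(y)\,dF(z),\tag{6}$$

where $\xi=\mathbf X^B$ and $B=B_y\cup B_z$. Fix $y$ and $z$, and put $p=F(B)$ and $\tau=\sqrt{np}/\sigma$. We claim that

$$\sigma\big(E[\zeta'(T_z/\sigma)\mid\xi]\big)\le C\tau(1+C_0\varepsilon/\lambda).\tag{7}$$

This is trivial if $\tau>1/10$. Assume $\tau\le1/10$, so that $p\le1/100$. By Lemma 2 with $\Omega=\omega_a(T_z)$, the term $w\zeta(w)$ contributes at most $C\tau$. It remains to treat $\varphi(\xi)=E[r(T_z/\sigma)\mid\xi]$, which lies in $[0,1]$.

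Let $\hat\sigma(\xi)$ be the conditional standard deviation of $T_z$. By the coupling in Lemma 2, both $\hat\sigma$ and $E[T_z\mid\xi]$ satisfy (5) with $\varpi=2$. Each therefore has variance at most $8np$. Since $\sigma(T_z)\ge\sigma-2$,

$$(E\hat\sigma)^2\ge(\sigma-2)^2-16np\ge(3\sigma/4)^2.$$

By Chebyshev's inequality, $\Pr(\hat\sigma<\sigma/2)\le128\tau^2$. Define the cutoff $\chi=\min\{1,(4\hat\sigma/\sigma-1)^+\}$. Then $\sigma((1-\chi)\varphi)\le C\tau$.

Given $\xi$, the statistic $T_z$ is local in at most $n-1$ observations from $F(\cdot\mid B^c)$, and its value of $\Lambda$ is at most $2\Lambda$. If $\chi(\xi)>0$, then $\hat\sigma>\sigma/4$, and the induction hypothesis gives

$$\Pr(T_z\in J\mid\xi)\le C(\lambda+C_0\varepsilon).$$

Using this bound at $\xi^i$, and Lemma 2 with $\Omega=\omega_b(T_z)$, we get

$$|(\chi\varphi)(\xi)-(\chi\varphi)(\xi^i)|\le\frac8\sigma+\chi(\xi^i)|\varphi(\xi)-\varphi(\xi^i)|\le\frac C\sigma\Big(1+\frac{C_0\varepsilon}\lambda\Big).$$

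Lemma 2 now bounds $\sigma(\chi\varphi)$ by the right side of (7), which proves the claim.

We have $n\sigma^{-2}\iint\tau\,dF\,dF\le2\varepsilon$. Insert (7) in (6), and bound indicators of half-lines above and below by functions $r$. For an absolute constant $C_1\ge1$ this gives

$$\delta\le\lambda+C_1\varepsilon\Big(1+\frac{C_0\varepsilon+\delta}\lambda\Big).$$

Take $\lambda=4C_1\varepsilon$, which is at least $4/\sigma$. Then $\delta\le(20C_1+C_0)\varepsilon/3$, and the induction closes with $C_0=20C_1$. ∎

### Proof of Theorem 1(a) and Corollary 2

Put $Z^-=Z_n-n^{-1/2}K_{X_n}$, which is a function of $\mathbf X$. The statistic $\sqrt n\,T_n(\Phi)/\kappa$ has

$$D_y=\frac{\sqrt n}\kappa\int\Big[\Phi\big(x,Z^-(x)+n^{-1/2}K_y(x)\big)-\Phi(x,Z^-(x))\Big]dx,\qquad|D_y|\le1.$$

The integrand vanishes outside $B(y,h)$. On that box $Z^-$ depends only on the observations in $B_y=B(y,2h)$. So the statistic is local with $\Lambda=n^{3/2}\epsilon_n$, and Lemma 3 applies.

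For Corollary 2, the same argument applies to $\sqrt n\,T/(2M\kappa)$, with observations $(X_i,U_i)$ and neighborhoods $B(y,2h)\times[-M,M]$. ∎

### Proof of Theorem 1(b)

Rescaling the coordinates and replacing $\Phi(x,u)$ by $H\Phi(hx,u/H)$ reduces the problem to $h=(1,\dots,1)$. If the claim fails, there is a sequence of pairs $(F,n)$ along which $\epsilon_n\to0$ and

$$\sup\{\delta(T_n(\Phi)):\ \Phi\in\mathcal L,\ \sigma(T_n(\Phi))\ge1/6\}=o(\epsilon_n).\tag{8}$$

We derive a contradiction. Limits are taken along this sequence, and the positive constants $c,C$ depend only on $K$.

*Step 1: a measure with mass of order $\beta$.* Put $q(x)=F(B(x,1))$, so that $|\bar f|\le Cq$ and $\int q=2^k$. If $|x-y|_\infty\le1$, then $q(x)\le p_h(y)$. Hence $\sup q^{3/2}\le\beta\to0$ and $\int q^{3/2}\le2^k\beta$. Conversely, summing over the unit lattice cubes $I$ gives $\beta\le C\sum_IF(I)^{3/2}\le C\int q^{3/2}$.

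Define $\mu(dx)=\bar f^{\,2}q^{-1/2}dx$ on $\{q>0\}$. Choose $\ell_0$ with $\kappa(e^{1/\ell_0}-1)\le1/2$, and put $e_0(x)=\exp(-|x|_\infty/\ell_0)$. Then $\int e_0(x+w)K(w)\,dw\ge e_0(x)/2$, so $e_0*\bar f\ge cq$. By the inequalities of Young and Hölder,

$$c\int q^{3/2}\le\int|\bar f|^{3/2}\le\mu(\mathbb R^k)^{3/4}\Big(\int q^{3/2}\Big)^{1/4}.$$

Therefore $\mu(\mathbb R^k)\ge c\beta$.

*Step 2: a linear statistic.* Tile $\mathbb R^k$ by cubes of a large fixed side $\ell$. Let $\mathcal E$ be the set of points within distance $2$ of a face. Averaging over translations of the tiling shows that some translation has

$$F(\mathcal E)+\mu(\mathcal E)/\mu(\mathbb R^k)\le8k/\ell.$$

The largest $F$-mass of a cube tends to zero. So the cubes can be divided into three families, each of $F$-mass $1/3+o(1)$. The union $A$ of one of these families has $\mu(A\setminus\mathcal E)\ge c\beta$.

Put $g(y)=\int_AK_y(x)\,dx$ and

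$$L=\int_AZ_n\,dx=n^{-1/2}\sum_i\big(g(X_i)-Eg\big),$$

where $Eg=Eg(X_1)$. We have $|g|\le\kappa$ and $g=1_A$ outside $\mathcal E$. Also $g=1$ on $B(x,1)$ whenever $x\in A\setminus\mathcal E$.

Fix $\ell$ so large that eventually $g(X_1)$ has mean in $[0.3,0.4]$, variance in $[0.2,0.25]$, and third central moment at least $0.07$. This is possible because the corresponding Bernoulli values are $1/3$, $2/9$ and $2/27$.

Let $\eta(w)=-we^{-w^2/2}$. Direct calculation gives $E\eta'''(\varsigma N)=3(1+\varsigma^2)^{-5/2}$. The functions $\eta,\eta'',\eta^{(4)}$ are odd and have bounded variation. Hence, for any centered $T$,

$$|E\eta(T)|+|E\eta''(T)|+|E\eta^{(4)}(T)|\le C\delta(T).\tag{9}$$

By (B3), $E\eta(L)\ge cn^{-1/2}$ eventually. This contradicts (8) if $\sqrt n\,\beta$ is bounded along a subsequence. We may therefore assume that $\sqrt n\,\beta\to\infty$, so that $\epsilon_n\sim\beta$.

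*Step 3: a nonlinear perturbation.* Let $A'=\{x\in A\setminus\mathcal E:q(x)\ge\beta/\sqrt n\}$. The part removed from $A\setminus\mathcal E$ has $\mu$-mass at most $C(\beta/\sqrt n)^{1/2}=o(\beta)$. Thus $\mu(A')\ge c\beta$, and $nq\to\infty$ uniformly on $A'$. Define

$$V=\int_{A'}\big(|Z_n|-E|Z_n|\big)dx,\qquad\Psi(\theta)=E\eta(L+\theta V).$$

We show that

$$\Psi'(0)=\int_{A'}\operatorname{cov}\big(|Z_n(x)|,\eta'(L)\big)\,dx\ge c\beta.\tag{10}$$

All estimates in this step are uniform in $x\in A'$. Let $M$ be the number of observations in $B=B(x,1)$. These observations determine $Z_n(x)$. Since $g=1$ on $B$, the conditional expectation of $\eta'(L)$ given them is $\varphi(M)$, where

$$\varphi(m)=E\eta'\Big(n^{-1/2}\Big(m+\sum_{i=1}^{n-m}g_i-nEg\Big)\Big).$$

Here the $g_i$ are independent copies of $g$ under $F(\cdot\mid B^c)$.

Increasing $m$ by one replaces one $g_i$ by $1$. The forward differences of order $j=1,2,3$ are therefore

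$$\Delta^j\varphi(m)=n^{-j/2}\big\{(1-Eg_1)^jE\eta^{(j+1)}(L_{m,j})+O(n^{-1/2})\big\},$$

where $L_{m,j}$ is the argument of $\eta'$ above with $g_1,\dots,g_j$ omitted.

At $m_0=\lfloor nq\rfloor$, the variable $L_{m_0,j}$ has mean $O(n^{-1/2})$, because $Eg=q+(1-q)Eg_1$. Its variance is $\operatorname{var}L+o(1)$. By (B3) and the oddness of $\eta''$,

$$\Delta\varphi(m_0)=O(n^{-1}),\qquad c\le n\Delta^2\varphi(m_0)\le C,\qquad\max_m|\Delta^3\varphi(m)|=O(n^{-3/2}).$$

Put $Z^*=Z_n(x)/\sqrt q$ and $M^*=(M-nq)/\sqrt{nq}$. These are sums of independent centered terms of size $O((nq)^{-1/2})$, and their variances are bounded. So their moments of each order are bounded. Newton's expansion of $\varphi(M)$ about $m_0$ to second order gives

$$\operatorname{cov}\big(|Z_n(x)|,\varphi(M)\big)=q^{3/2}\Big\{\tfrac12n\Delta^2\varphi(m_0)\operatorname{cov}(|Z^*|,M^{*2})+O\big((nq)^{-1/2}+q^{1/2}\big)\Big\}.$$

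Now $\operatorname{var}Z^*\le\|K\|_\infty^2$ and $\operatorname{cov}(Z^*,M^*)=(1-q)\bar f/q$. Along any subsequence and any choice of points for which the covariance matrices converge, the bivariate central limit theorem holds, with convergence of moments. By (B5) it follows that, uniformly in $x$,

$$\operatorname{cov}(|Z^*|,M^{*2})\ge c(\bar f/q)^2-o(1).$$

Integrating over $A'$ gives $\Psi'(0)\ge c\mu(A')-o(\beta)$. This proves (10).

*Step 4: the second derivative.* Let $0\le\theta\le0.1/\kappa$ and $T=L+\theta V$. By (4), $\sigma(V)\le\kappa$, so $\sigma(T)\ge\sqrt{0.2}-0.1>1/3$. Moreover, $T/2$ is the centered version of $T_n(\Phi)$ for

$$\Phi(x,u)=\tfrac12\big(1_A(x)u+\theta1_{A'}(x)|u|\big)\in\mathcal L.$$

Both $\sqrt n\,V/(2\kappa)$ and $\sqrt n\,T/(2\kappa)$ are local, and eventually every neighborhood has mass at most $1/4$. Suppose that the second derivatives of $Q(v,t)$ are bounded by $C(1+|v|)$. Then (3) and Lemma 2 give, after rescaling,

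$$E[VQ(V,T)]=\operatorname{var}(V)\,E\partial_1Q(V,T)+\operatorname{cov}(V,T)\,E\partial_2Q(V,T)+O(\epsilon_n).$$

Apply this to $Q=v\eta''(t)$ and then to $Q=\eta'''(t)$:

$$\Psi''(\theta)=\operatorname{var}(V)\,E\eta''(T)+\operatorname{cov}(V,T)^2E\eta^{(4)}(T)+O(\epsilon_n).$$

By (9) and part (a), $|\Psi''(\theta)|\le C\beta$ uniformly in $\theta$. With (10) we obtain

$$\Psi(\theta)-\Psi(0)\ge(c\theta-C\theta^2)\beta.$$

For a small fixed $\theta$ the right side is a positive multiple of $\beta$. But (8) and (9) imply that $\Psi(\theta)$ and $\Psi(0)$ are both $o(\beta)$. This is the required contradiction. ∎

### Proof of Theorem 2

Write $\mathbb G_n(g)=n^{-1/2}\sum_i(g(X_i)-Eg(X_i))$ and $G_{n,j}=\mathbb G_n(1_{\{a_j\}})$. Put $F_c=F_{ac}+F_{sc}$, and let $\mathcal A$ be the set of mass points. Set $\phi'=0$ at the exceptional points of Assumption B. Fix a test function $\psi$.

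**(a)** *Step 1: mass points.* On $B(a_j,h)$ write $Z_n=G_{n,j}K_{a_j}+Z'$. By Minkowski's inequality, the $L_2$ norm of the random variable $\int_{B(a_j,h)}|Z'|$ is at most

$$2^k\|K\|_\infty F\big(B(a_j,2h)\setminus\{a_j\}\big)^{1/2}\to0.$$

For every $\varepsilon>0$, Assumption B gives $|\phi(u)-\alpha_1u-\alpha_2|u||\le\varepsilon|u|+C_\varepsilon$. The substitution $x=a_j-hw$ then shows that

$$\int_{B(a_j,h)}\psi\,H^{-1/2}\phi(Y_n)\,dx-\psi(a_j)\big(\alpha_1G_{n,j}+\alpha_2\kappa|G_{n,j}|\big)\to0\quad\text{in }L_2.\tag{11}$$

Let $J_n$ increase to the number of mass points, finite or infinite, so slowly that:

- the boxes $B(a_j,2h)$, $j\le J_n$, are disjoint;
- their total $F_c$-mass tends to zero;
- the sum over $j\le J_n$ of the $L_2$ errors in (11) tends to zero.

Put $A_n=\bigcup_{j\le J_n}B(a_j,h)$ and $T_n'=\int_{A_n^c}\psi H^{-1/2}\phi(Y_n)\,dx$.

*Step 2: normality of the rest.* For bounded Borel $g$, we have $T_n'+\mathbb G_n(g)=T_0+n^{-1/2}D_{X_n}$, where

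$$D_y=g(y)+\int1_{A_n^c}(y-hw)\,\psi(y-hw)K(w)\,\Theta_n(y,w)\,dw,$$

$$\Theta_n(y,w)=\int_0^1\phi'\big(Y^-(y-hw)+r(nH)^{-1/2}K(w)\big)\,dr,\qquad Y^-=H^{1/2}Z^-.$$

The $D_y$ are uniformly bounded. Observations at $a_1,\dots,a_{J_n}$ contribute nothing outside $A_n$, so we may take

$$B_y=B(y,2h)\setminus\{a_1,\dots,a_{J_n}\}.$$

Then $F(B_y)\to0$ for every $y$. By Lemma 3 and dominated convergence, if the variance of $T_n'+\mathbb G_n(g)$ converges, the centered statistic converges to the normal law with the limiting variance. This is trivially true when that variance is zero.

We compute the variance from (4). For $y\ne z$ the sets $B_y$ and $B_z$ are eventually disjoint, so $\operatorname{cov}(D_y,D_z)\to0$ by (B4). The diagonal has $F\otimes F$-mass only at mass points, and there $D_y=g(y)$ eventually. Hence $\operatorname{var}\bar D\to0$, and $\operatorname{cov}(\bar D,R\bar D)\to0$.

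*Step 3: local variances.* Put $s_h(x)^2=Hc_h(x,x)$, $x=y-hw$ and $x'=y-hw'$. We show that

$$s_h(x)\to s(y),\qquad s_h(x')\to s(y)\tag{12}$$

in measure with respect to $F_c(dy)|K(w)K(w')|\,dw\,dw'$. We also show that $\rho_h(x,x')\to\rho(w-w')$ in measure on the absolutely continuous component.

For fixed $w,w'\in[-1,1]^k$, the contribution of $F_{ac}$ to $Hc_h(x,x')$ is

$$\int K(t+w)K(t+w')f_{ac}(y+ht)\,dt.$$

By continuity of translation, this tends to $f_{ac}(y)\|K\|_2^2\rho(w-w')$ in $L_1(dy)$.

The remaining contribution is at most $CH^{-1}(F_{sc}+F_d)(B(y,2h))$ in absolute value, and this tends to zero in Lebesgue measure. To see it, take a compact Lebesgue-null set $\mathcal N$ that carries all but $\varepsilon$ of $F_{sc}+F_d$. Outside the $2h$-neighborhood of $\mathcal N$, whose volume tends to zero, the bound has integral at most $C4^k\varepsilon$. This proves both claims on the absolutely continuous component.

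For such a set $\mathcal N$, let $\mathcal N_h$ be its $h$-neighborhood. For any finite $M$, Fubini's theorem gives

$$\int_{\mathcal N}\int K(w)^2\,1\{s_h(y-hw)\le M\}\,dw\,dF(y)\le\int_{\mathcal N_h}s_h^2\,1\{s_h\le M\}\,dx\le M^2|\mathcal N_h|\to0.$$

The finite measures $K^2dw$ and $|K|\,dw$ have the same null sets. So (12) also holds on the singular continuous component.

*Step 4: the limiting variance.* It suffices to work along subsequences on which the convergence in Step 3 holds almost everywhere. Fix a point $(y,w,w')$ of convergence with $y\notin\mathcal A$ and $s(y)>0$.

The independent summands of $Y^-(x)/s_h(x)$ are bounded by $\|K\|_\infty(nH)^{-1/2}/s_h(x)$, which tends to zero. By the Cauchy–Schwarz inequality, $H\bar f(x)^2\le s_h(x)^2p_h(y)$, and $p_h(y)\to0$. So $Y^-(x)/s_h(x)$ has mean $o(1)$ and variance $1+o(1)$. Its covariance with $Y^-(x')/s_h(x')$, the latter computed from $\mathbf X^{(t)}$, is $t\rho_h(x,x')+o(1)$.

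Along any further subsequence with $\rho_h(x,x')\to r$, this pair converges in distribution to $(N,N_{tr})$. By Assumption B and the extended continuous mapping theorem, the corresponding values of $\Theta_n$ converge in distribution to $(\phi'(s(y)N),\phi'(s(y)N_{tr}))$. They are bounded, so

$$E\Theta_n(y,w)\to b(y),\qquad\operatorname{cov}\big(\Theta_n(y,w),R\Theta_n(y,w')\big)-\Gamma\big(s(y),\rho_h(x,x')\big)\to0.$$

The indicator in $D_y$ equals one on $[-1,1]^k$, except for $y$ in a set of vanishing $F_c$-mass. Also

$$\iint K(w)K(w')\,\Gamma(s,\rho(w-w'))\,dw\,dw'=\|K\|_2^2\int\rho(w)\,\Gamma(s,\rho(w))\,dw.$$

The singular continuous component contributes $\alpha_2^2\int\psi^2\vartheta_h\,dF_{sc}+o(1)$ to the middle term of (4). Therefore

$$\operatorname{var}\big(T_n'+\mathbb G_n(g)\big)\to\operatorname{var}\big((g+b\psi1_{\mathcal A^c})(X_1)\big)+\int\psi^2v\,dF.$$

By Step 2 and the Cramér–Wold device, $T_n'-ET_n'$ and finitely many values of $\mathbb G_n$ converge jointly to $G(b\psi1_{\mathcal A^c})+W(\psi)$ and the corresponding values of $G$.

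*Step 5: assembling the limit.* For a finite set $I$ and real numbers $t_j$, the inequality in (4) gives

$$\operatorname{var}\sum_{j\in I}t_j|G_{n,j}|\le\sum_{j\in I}t_j^2p_j.\tag{13}$$

The same bound holds without absolute values. Letting $n\to\infty$ shows that it also holds for the $G_j$. Hence the series in (1) converges in mean square.

By (13), the centered sum of the approximating terms in (11) over $J<j\le J_n$ is small in $L_2$ for large $J$, uniformly in $n$. For $j\le J$, apply Step 4 and the continuous mapping theorem, noting that $E|G_{n,j}|\to E|G_j|$. Then let $J\to\infty$. Since $b=\alpha_1$ on $\mathcal A$, this gives (1), jointly with $\mathbb G_n$.

For every test function $\tilde\psi$, uniform continuity gives $(Z_n,\tilde\psi)-\mathbb G_n(\tilde\psi)\to0$ in $L_2$. Linearity in the test functions and the Cramér–Wold device complete the proof of (a).

**(b)** Since $|\gamma|\le\gamma(1)=1-2/\pi$, we have $|\vartheta_h|\le(1-2/\pi)\kappa^2$. This gives the upper bound and weak compactness, both in $L_2(F_{sc})$ and in $L_2(F)$.

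For the lower bound take $\psi\ge0$, and put $\chi_h(x)=\psi(x)c_h(x,x)^{1/2}$. Since $r\gamma(r)\ge r^2/\pi$, uniform continuity of $\psi$ and Fubini's theorem give

$$\begin{aligned}\int\psi^2\vartheta_h\,dF&=\iint\chi_h(x)\chi_h(x')\,\rho_h\gamma(\rho_h)\,dx\,dx'+o(1)\\&\ge\frac1\pi\iint\chi_h(x)\chi_h(x')\,\rho_h^2\,dx\,dx'+o(1).\end{aligned}$$

Next,

$$\iint\chi_h(x)\chi_h(x')\,\rho_h\,dx\,dx'=\int\Big(\int\psi K_z\,dx\Big)^2dF(z)\to\int\psi^2dF.$$

The function $\rho_h$ vanishes unless $x'\in B(x,2h)$, and

$$\iint_{x'\in B(x,2h)}\chi_h(x)\chi_h(x')\,dx\,dx'\le4^kH\int\chi_h^2\,dx\to4^k\|K\|_2^2\int\psi^2dF.$$

By the Cauchy–Schwarz inequality,

$$\liminf\int\psi^2\vartheta_h\,dF\ge\frac{1}{4^k\pi\|K\|_2^2}\int\psi^2dF.$$

So every weak limit in $L_2(F)$ satisfies the lower bound $F$-a.e. Every weak limit in $L_2(F_{sc})$ is the restriction of such a limit, taken along a further subsequence.

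Finally, suppose that $\alpha_2\ne0$ and that $\vartheta_h$ has two different weak limit points. For some $\psi$, part (a) then gives two subsequential limits of $(S_n,\psi)$ with different variances. So $S_n$ does not converge.

**(c)** Under either condition the series in (1) vanishes. Otherwise $\alpha_2\ne0$ and some $G_j$ is nondegenerate. Take smooth test functions with bounded support that converge boundedly and pointwise to $1_{\{a_j\}}$. By (1) and (13), the pairings converge in mean square to

$$\alpha_1G_j+\alpha_2\kappa\big(|G_j|-E|G_j|\big).$$

If $|\alpha_1|\le|\alpha_2|\kappa$, this variable is nonconstant and bounded on one side. If $|\alpha_1|>|\alpha_2|\kappa$, its median $-\alpha_2\kappa E|G_j|$ differs from its mean. In neither case is it normal, so $S$ is not Gaussian. ∎

### Proof of Corollary 1

Since $\alpha_2\neq0$, the variable $\phi'(sN)$ is nonconstant for $0<s<\infty$. By (B5), $\Gamma(s,r)=\sum_{j\ge1}t_j^2r^j/(j+1)$, where the Hermite coefficients $t_j$ are not all zero.

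The Fourier transform of $\rho$ is nonnegative, integrable, continuous and positive at zero. So $\int\rho^{j+1}>0$ for every $j$, and $v>0$ holds $F_{ac}$-a.e. By Theorem 2(b), $v$ is bounded below $F_{sc}$-a.e. by a positive constant that does not depend on the subsequence.

Theorem 2(a), applied along subsequences, and Fatou's lemma give $\liminf\operatorname{var}(S_n,\psi)>0$. Now apply Theorem 1(a) to $\Phi(x,u)=\psi(x)H^{-1/2}\phi(H^{1/2}u)/\|\psi\|_\infty$. ∎

## 7 Appendix B

**(B1) Hoeffding decomposition and the Efron–Stein inequality** (Efron and Stein, 1981; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). A square integrable function $U$ of independent variables is an orthogonal sum $\sum_IU_{(I)}$. The component $U_{(I)}$ depends only on the variables indexed by $I$ and has mean zero in each of them. If $U^i$ is any square integrable function that does not depend on the $i$th variable, then $\operatorname{var}U\le\sum_iE(U-U^i)^2$.

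**(B2) Stein's equation** (Chen, Goldstein and Shao, 2011, Lemma 2.3). For $r=1_{(-\infty,t]}$, the bounded solution of $\zeta'(w)-w\zeta(w)=r(w)-Er(N)$ satisfies $|\zeta|\le1$ and $|\zeta'|\le1$. Averaging over $t$ gives the same bounds for the piecewise linear $r$ of Lemma 3, and then $\zeta\in C^1$.

**(B3) Expansion for smooth functions.** Let $\Sigma$ be $n^{-1/2}$ times a sum of at most $n$ i.i.d. centered variables bounded by a fixed constant, and let $\varsigma^2=\operatorname{var}\Sigma$. If $\eta$ has six bounded derivatives, then

$$E\eta(\Sigma)=E\eta(\varsigma N)+\tfrac16E\Sigma^3\,E\eta'''(\varsigma N)+O(n^{-1}),\qquad E\Sigma^3=O(n^{-1/2}).$$

This is Lindeberg's argument. Replace the summands one at a time by normal variables and expand to fourth order. The same replacement shows that each resulting expectation of $\eta'''$ equals $E\eta'''(\varsigma N)+O(n^{-1/2})$.

**(B4) Maximal correlation.** For independent pairs $(U_i,V_i)$, the maximal correlation between the vectors $(U_i)$ and $(V_i)$ is the largest maximal correlation of a single pair (Witsenhausen, 1975). Consequently, if $B$ and $B'$ are disjoint with masses $p,p'\le1/2$, functions of $\mathbf X^B$ and of $\mathbf X^{B'}$ have correlation at most $2\sqrt{pp'}$ in absolute value.

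To check this for one observation, subtract constants so that the two functions $U$ and $V$ vanish outside $B$ and $B'$, respectively. Then $\operatorname{cov}(U,V)=-EU\,EV$. Also $(EU)^2\le\frac p{1-p}\operatorname{var}U$, and likewise for $V$.

**(B5) Gaussian identities.** We have $\operatorname{cov}(\operatorname{sign}N,\operatorname{sign}N_r)=\frac2\pi\arcsin r$. If $U$ has coefficients $t_j$ in the orthonormal Hermite basis, then $\operatorname{cov}(U(N),U(N_r))=\sum_{j\ge1}t_j^2r^j$. For a centered normal pair $(Z,M)$,

$$\operatorname{cov}(|Z|,M^2)=\sqrt{2/\pi}\,\operatorname{cov}(Z,M)^2/\sigma(Z),$$

with the value zero if $\sigma(Z)=0$.
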